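# Conditional VaR and expected shortfall given the entire past: canonical correlations and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the value-at-risk (VaR) and the expected shortfall of a stationary series given its whole past, with no semi-metric, small ball probability or mixing rate. Dependence is measured by the nonlinear canonical correlations $\rho_1\ge\rho_2\ge\dots$ between past and future. Consider series with a bounded number of values and with $\sum_j\rho_j^q$ bounded. For $q<2$, the minimax squared error of the conditional expected shortfall is $n^{-(2-q)/(2+3q)}$ up to logarithms. For $q=2$ it is of order $1/\log n$, and for $q>2$ it does not tend to zero. The same holds for the conditional VaR under a growth condition at the quantile. For $q<2$ we also find the exponent for real-valued series with a bounded conditional density and a law that is smooth in a single observation. One estimator attains all these polynomial rates up to logarithms, and is nearly parametric for Gaussian GARCH(1,1) returns of finite variance. It is not computationally efficient.

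**Key words:** canonical correlations; conditional expected shortfall; conditional value-at-risk; curse of dimensionality; functional covariate; minimax rate.

## 1 Introduction

Capital for market risk is set from two features of the loss distribution: the value-at-risk, which is an upper quantile, and the expected shortfall, which is the mean loss beyond that quantile. In practice one needs their versions conditional on the available information, denoted CVaR and CES. For a finite-dimensional predictor, kernel estimators were studied by Scaillet (2005) and Cai and Wang (2008).

Ferraty and Quintela-del-Río (2016) replace the predictor by a functional variable and work under strong mixing. In their time series application this variable is a long stretch of past returns, and their aim is to use it without suffering from its dimension. Their rates, however, depend on small ball probabilities. In infinite dimension such rates are typically logarithmic (Mas, 2012; Hong and Linton, 2016). For the entire past of an ergodic series, Linton and Sancetta (2009) obtain consistency without a rate.

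Sharper results lie at two extremes. If a finite-valued series has bounded mutual information between past and future, a Markov approximation gives an error of order $1/\log n$ (Sharan et al., 2018). If it has finitely many hidden Markov states, the error is of order $\log n/n$ (Han et al., 2024). Other works study predictive states (Marzen and Crutchfield, 2017; Wieck-Sosa and Shalizi, 2026) or assume a smooth volatility recursion (Deng et al., 2026). Closest in spirit are spectral methods, which exploit a low linear rank between past and future (Jaeger, 2000; Hsu et al., 2012). Their guarantees deteriorate with the smallest retained singular value, and truncating the rank can cause large errors (Kulesza et al., 2014).

In this paper we ask when a dependence condition makes the whole past usable at a polynomial rate. We answer the question on the scale of nonlinear canonical correlations, a classical description of dependence (Hannan, 1961; Darolles et al., 2004; see Akaike, 1975, for the linear version). For a stationary series with a fixed number of values, we bound the squared error of the CES, up to logarithms, by

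$$\inf_N\Big\{\Big(\sum_{j\ge N}\rho_j^2\Big)^{1/2}+\frac{N^2}{n}\Big\}.\tag{1}$$

No lower bound on any $\rho_j$ is needed. On the classes where $\sum\rho_j^q$ is bounded, $q<2$, this gives the minimax exponent, and $q=2$ is the exact threshold for polynomial rates. The lower bounds for $q\le2$ use only 1-dependent series, so no mixing rate can improve them.

Section 2 defines the estimators and Section 3 states their properties. Section 4 discusses the scope of the results. Section 5 treats latent factor and GARCH models, and Section 6 concludes. The proofs are in the Appendix.

## 2 Estimation of CVaR and CES

Let $(Z_t)_{t\in\mathbb Z}$ take values in $[0,1]$, after a known increasing transformation if necessary. We observe $Z_1,\dots,Z_n$, with $n\ge3$. The functional covariate is the past $\mathcal X_t=(\dots,Z_{t-1},Z_t)$, and the future is $\mathcal W_t=(Z_{t+1},Z_{t+2},\dots)$.

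The loss is $Y=\Psi(Z_{n+1},\dots,Z_{n+\tau})$, where $\tau\le n/2$ and $\Psi$ is a known measurable function with $|\Psi|\le U$. Examples are a ten-day loss and the maximum of the next discretized curve. With $F(\cdot|\chi)$ the c.d.f. of $Y$ given $\mathcal X_n=\chi$, the CVaR and CES at level $p$ are

$$\nu_p(\chi)=\inf\{y:F(y|\chi)\ge1-p\},\qquad \mu_p(\chi)=\min_{|y|\le U}\Big\{y+\frac1p\int_y^U(1-F(u|\chi))\,du\Big\}.\tag{2}$$

For continuous $F$, $\mu_p(\chi)=E(Y\mid Y>\nu_p(\chi),\mathcal X_n=\chi)$.

Write $P$ for the law of the series, $P_-$ and $P_+$ for the laws of $\mathcal X_0$ and $\mathcal W_0$, and $P_k$ for the law of $(Z_1,\dots,Z_k)$, with density $f_k$. The norm $\|\cdot\|$ of a signed measure is its total variation, so $\|P\|=1$. Let $V_{M,r}$ be the space of piecewise polynomials of degree less than $r$ on $M$ equal intervals, identified with the measures having these densities.

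Let $\mathcal P(N,M,r,\delta)$ be the set of stationary laws with the following two properties. First, $Z_1$ has a density given $\mathcal X_0$. Second, there are $N$-dimensional spaces $S_-$ and $S_+$ of signed measures, on pasts and on futures respectively, such that

$$\operatorname{dist}(P,S_-\otimes S_+)\le\delta,\qquad\operatorname{dist}(P,S_-\otimes V_{M,r}\otimes S_+)\le\delta.\tag{3}$$

Here $P$ is read first as the law of $(\mathcal X_0,\mathcal W_0)$ and then as the law of $(\mathcal X_0,Z_1,\mathcal W_1)$.

For $N^2Mr\le n$ and $\delta\in\{1/n,2/n,\dots,1\}$, choose a smallest subset $\mathcal N=\mathcal N(N,M,r,\delta)$ of this class such that every $P$ in the class has some $P'\in\mathcal N$ with

$$\|P_k-P'_k\|\le20k\delta\quad\text{for all }k\ge1.\tag{4}$$

Lemma 2 shows that $\mathcal N$ is finite. Put

$$Q(z_1,\dots,z_n)=\sum_{N,M,r,\delta}\ \sum_{P'\in\mathcal N}\frac{1}{n^4|\mathcal N|}\sum_{I_1,\dots,I_m}(2n)^{-m}\prod_{i=1}^m\frac{1+f'_{|I_i|}(z_{I_i})}{2},\tag{5}$$

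where the last sum runs over all partitions of $\{1,\dots,n\}$ into intervals. The function $Q$ is positive and has integral at most one. Let $\bar Q\ge Q$ be its normalization.

Denote by $\bar Q_t$ the conditional density, under $\bar Q$, of coordinates $t+1,\dots,t+\tau$ given the first $t$. The density of the next $\tau$ observations is estimated by

$$\hat f=\frac1{n-\tau+1}\sum_{t=0}^{n-\tau}\bar Q_t(\cdot\mid Z_{n-t+1},\dots,Z_n).\tag{6}$$

The estimators $\hat\nu_p$ and $\hat\mu_p$ are obtained by inserting in (2) the c.d.f. $\hat F$ of $\Psi$ under $\hat f$.

Mixing over partitions is a standard coding device (Willems, 1996). The average (6) follows Yang and Barron (1999) and Han et al. (2024). The new ingredient is the bound on the size of $\mathcal N$.

## 3 Risk bounds and minimax properties

*Assumptions on the distributions.*

**(H0)** The series is strictly stationary, and $Z_1$ has a conditional density $f(\cdot|\mathcal X_0)$.

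**(H1)** $f\le L$.

**(H2)** Almost surely, for $0<y\le y_0$ and $\chi=\mathcal X_n$,
$$F(\nu_p(\chi)+y|\chi)\ge1-p+c_0y,\qquad F(\nu_p(\chi)-y|\chi)\le1-p-c_0y.$$

Assumption (H2) is used only for the CVaR.

*Dependence coefficients.* The canonical correlations $\rho_1\ge\rho_2\ge\dots$ are the singular values (approximation numbers) of the operator $g\mapsto E(g(\mathcal W_0)|\mathcal X_0)$ on centred square-integrable functions. Thus $\rho_1$ is the maximal correlation between past and future. The index $j$ is not a lag. Set

$$\varepsilon_N=\Big(\sum_{j\ge N}\rho_j^2\Big)^{1/2},\qquad\beta_N=\inf\Big\|P-\sum_{j=1}^Na_j\otimes b_j\Big\|,$$

where the infimum is over signed measures $a_j$ on pasts and $b_j$ on futures.

*Regularity in one observation.* Let $\omega(M,r)$ be the distance from $P$ to the finite sums $\sum_l\psi_l(z)\,dz\,m_l(dx,dw)$, with $\psi_l\in V_{M,r}$ and $m_l$ signed measures. If the density of $Z_1$ given all other observations is $s$-Hölder with integrable norm, then $\omega(M,\lceil s\rceil)=O(M^{-s})$.

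A series with values in $\{1,\dots,M\}$ is embedded in this setting by replacing the value $i$ with an independent uniform point of $[(i-1)/M,i/M)$. We call the result *$M$-valued*. The embedding leaves the $\rho_j$ unchanged and gives $f\le M$ and $\omega(M,1)=0$.

**Theorem 3.1** *Assume (H0). Let $R_n$ be the expected Kullback–Leibler divergence of the law of $(Z_{n+1},\dots,Z_{n+\tau})$ given $\mathcal X_n$ with respect to $\hat f$. There is an absolute constant $C$ such that, for all integers $N,M,r\ge1$:*

*(i) under (H1),*
$$R_n\le CL\tau r\log^2n\,\Big\{\varepsilon_N+\omega(M,r)+\frac{N^2M}{n}\Big\};\tag{7}$$

*(ii) if only $Ef(Z_1|\mathcal X_0)\le L$, then (7) holds with $N\beta_N$ in place of $\varepsilon_N$;*

*(iii) $E(\hat\mu_p-\mu_p(\mathcal X_n))^2\le2U^2R_n/p^2$ and, under (H2),*
$$E\min(|\hat\nu_p-\nu_p(\mathcal X_n)|,y_0)^2\le R_n/(2c_0^2).$$

Fix $L\ge16$. For $0<s<\infty$, let $\mathcal C(q,s)$ be the class of laws satisfying (H0), (H1) and

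$$\sum_{j\ge1}\rho_j^q\le L,\qquad\omega(M,\lceil s\rceil)\le LM^{-s}\quad(M=16,32,64,\dots).$$

Let $\mathcal C(q,\infty)$ be the class of stationary $M$-valued series with $M\le L$ and $\sum\rho_j^q\le L$.

**Theorem 3.2** *Let $0<p<1/2$ and $Y=Z_{n+1}$. Define*
$$\mathcal M_n=\inf_{\tilde\mu}\sup_{P\in\mathcal C(q,s)}E(\tilde\mu-\mu_p(\mathcal X_n))^2,$$
*the infimum being over all estimators based on $Z_1,\dots,Z_n$. For large $n$, with positive constants depending only on $p,q,s,L$:*

*(i) if $0<q<2$ and $0<s\le\infty$, then*
$$c\,n^{-\gamma}(\log n)^{-2/q}\le\mathcal M_n\le C\,n^{-\gamma}\log^2n,\qquad\frac1\gamma=\frac{2+3q}{2-q}+\frac1s,\tag{8}$$
*and $\hat\mu_p$, which does not use $q$, $s$ or $L$, attains the upper bound;*

*(ii) if $q=2$ and $s=\infty$, then $c/\log n\le\mathcal M_n\le C/\log n$;*

*(iii) if $q>2$ and $s=\infty$, then $\mathcal M_n\ge c$.*

*The same statements hold for $\nu_p$ and $\hat\nu_p$ on the subclass satisfying (H2) with $c_0=1/2$ and a small enough $y_0=y_0(p)$. The lower bounds in (i) and (ii) remain true when the class is restricted to 1-dependent series.*

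The upper bound in (ii) is the known Markov approximation bound of Sharan et al. (2018) and Han et al. (2024). It is included to complete the picture.

## 4 Scope and more complex situations

*The approximation term.* By analogy with series estimation, one would expect $\varepsilon_N^2$ in (1), and hence the exponent $(2-q)/(2+q)$. Theorem 3.2 shows that this is false. A combination of an ordinary past and an ordinary future can have a small probability $\delta$. What happens on that combination then contributes only $\delta^2$ to $\sum\rho_j^2$, but can contribute $\delta$ to the squared forecast error.

*Mixing.* The upper bounds require neither mixing nor ergodicity, while the hard examples for $q\le2$ are 1-dependent. On these classes the decay of dependence with the lag has no effect on the exponent.

*What is not covered.* The errors are averaged over the past, whereas those of Ferraty and Quintela-del-Río (2016) are pointwise. Curves enter through their values on a time grid, and stationarity is used throughout. The sets $\mathcal N$ are defined abstractly, so (6) identifies the statistical limit but is not a practical algorithm. Computational obstacles are already known for hidden Markov models (Mossel and Roch, 2006; Han et al., 2024).

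## 5 Applications

### 5.1 Latent factor models

Let $(h_t)$ be a stationary Markov chain. Suppose that, given the chain, the $Z_t$ are independent and drawn from a fixed kernel applied to $h_t$. The operator defining the $\rho_j$ factors through the transition operator of the chain and two contractions. Hence $\rho_j$ is at most the $j$-th singular value of that transition operator on centred functions.

Take a fixed number of observed values and a fixed $\tau$. With $K$ hidden states, $\varepsilon_K=0$ and $R_n=O(K^2\log^2n/n)$, which recovers the upper bound of Han et al. (2024) up to logarithms. If $h_t$ is a Gaussian AR(1) log-volatility with coefficient $\phi$, Mehler's formula gives $\rho_j\le|\phi|^j$. Then $R_n=O(\log^4n/n)$ for every measurable emission kernel.

### 5.2 GARCH models

Let $\xi_t=\sqrt{v_t}\,\eta_t$ and $v_{t+1}=\alpha_0+\alpha_1\xi_t^2+\alpha_2v_t$, with i.i.d. standard Gaussian $\eta_t$, positive coefficients and $\alpha_1+\alpha_2<1$. This includes the model simulated by Ferraty and Quintela-del-Río (2016). Put $Z_t=\frac12+\frac1\pi\arctan(\operatorname{arsinh}\xi_t)$, and let $Y$ be $\xi_{n+1}$ clipped at $\pm\log n$.

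**Proposition 5.1** *For the stationary solution, $R_n=O(\log^{13}n/n)$. The estimators $\hat\nu_p$ and $\hat\mu_p$ differ from the CVaR and CES of the unclipped $\xi_{n+1}$ by $O_P(n^{-1/2}\log^8n)$.*

## 6 Conclusions

The entire past of a stationary series can be used in nonparametric risk estimation at a polynomial rate. For finite-valued series it is enough that the canonical correlations be $q$-summable for some $q<2$, and this threshold is exact. For real-valued series with bounded conditional density, smoothness of order $s$ in one observation adds $1/s$ to the reciprocal of the exponent. Finding subclasses on which these rates can be reached efficiently remains open.

## A Details of proofs

Write $\ell=\log n$. For vectors of measures, $a^\top h$ means $\sum_ia_i\otimes h_i$. We use two facts about an $N$-dimensional space $S$ of signed measures, viewed as a subspace of some $L^1$.

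*Auerbach's lemma*, with the Hahn–Banach theorem, gives a basis $a=(a_1,\dots,a_N)$ and measurable functions $\varphi_i$ such that $\|a_i\|=1$, $|\varphi_i|\le1$ and $\int\varphi_i\,da_j=1_{i=j}$. In particular $|t|_\infty\le\|t^\top a\|\le|t|_1$ for $t\in\mathbb R^N$.

*Talagrand's (1990) theorem* states that $S$ embeds with distortion at most 2 in $\ell_1^{m}$, where $m=\lceil C_1N\log(2N)\rceil$ and $C_1$ is absolute. So there is an $m\times N$ matrix $T$ with

$$\|t^\top a\|\le|Tt|_1\le2\|t^\top a\|\qquad(t\in\mathbb R^N).\tag{9}$$

### Proof of Theorem 3.1

The proof rests on three lemmas. The first places $P$ in one of the classes (3), the second bounds their size, and the third controls the cost of forgetting the past. In Lemmas 2 and 3, $N^2Mr\le n$ and $1/n\le\delta\le1$.

**Lemma 1** *Under (H0), $P\in\mathcal P(N,M,r,\delta)$ whenever $\delta>2r\omega(M,r)+3rN\beta_N$. If (H1) also holds, the same is true whenever $\delta>2r\omega(M,r)+2r\sqrt L\,\varepsilon_N$.*

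**Lemma 2** $\log|\mathcal N(N,M,r,\delta)|\le CN^2Mr\ell^2$.

**Lemma 3** *If $P\in\mathcal P(N,M,r,\delta)$ and $P'$ satisfies (4), then for every $k\ge1$,*
$$P\{f_k(Z_1,\dots,Z_k|\mathcal X_0)>2n^4f'_k(Z_1,\dots,Z_k)\}\le25k\delta.$$

*Proof of Lemma 1.* Given an approximation $H_0\in S_-\otimes S_+$ of the law of $(\mathcal X_0,\mathcal W_0)$, let $H_1$ be the same measure placed on $(\mathcal X_1,\mathcal W_1)$. By stationarity, $\|P-H_1\|=\|P-H_0\|$. Spaces of dimension less than $N$ may be enlarged.

For the first claim, take $H_0$ with $\beta=\|P-H_0\|$ arbitrarily close to $\beta_N$. Using an Auerbach basis of $S_-$, define $\Pi H=\sum_ia_i\otimes\int\varphi_i(x)H(dx,\cdot)$, which acts on the coordinate $\mathcal X_0$. It has norm at most $N$ and fixes $H_0$. Therefore

$$\|P-\Pi H_1\|\le\|P-\Pi P\|+N\|P-H_1\|\le(1+2N)\beta.$$

For the second claim, $\varepsilon_N$ is finite. So $P$ has density $\sum_{j\ge0}\rho_ju_j(x)v_j(w)$ with respect to $P_-\otimes P_+$, where $(u_j)$ and $(v_j)$ are orthonormal and $\rho_0=u_0=v_0=1$. Let $H_0$ retain the terms $j<N$, and let $e$ be the remaining sum. Then $\|P-H_0\|\le\|e\|_2=\varepsilon_N$. Now take

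$$\Pi H=\sum_{j<N}(u_jP_-)\otimes\int u_j(x)H(dx,\cdot),$$

so that $\Pi P=H_0$. With respect to $P_-(dx)\,dz\,P_+(dw)$, the measure $P-H_1$ has density $f(z|x)e(xz,w)$, where $xz$ is the past $x$ followed by $z$. Its squared $L^2$ norm is at most $L\int fe^2=L\varepsilon_N^2$. On this $L^2$ space, $\Pi$ is an orthogonal projection. Hence $\|P-\Pi H_1\|\le(1+\sqrt L)\varepsilon_N$.

In both cases $\Pi H_1$ is a finite sum of products of an element of $S_-$, a measure in $z$ and an element of $S_+$. Let $\Pi'$ be the $L^2$ projection on $V_{M,r}$ in the variable $z$, extended to measures. The orthonormal Legendre polynomial of degree $l$ on $[0,1]$ is bounded by $\sqrt{2l+1}$, so Cauchy–Schwarz shows that $\Pi'$ has norm at most $r$ in total variation. Thus $\Pi'\Pi H_1\in S_-\otimes V_{M,r}\otimes S_+$ and

$$\|P-\Pi'\Pi H_1\|\le(1+r)\omega(M,r)+r\|P-\Pi H_1\|.\qquad\square$$

*Proof of Lemma 2.* Iterating a truncated linear model could amplify its errors. We avoid this by joining the past of one genuine process to the future of another, and moving the junction one date at a time, as in Lindeberg's replacement method.

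*Signatures.* For each $P$ in the class, choose Auerbach bases $a$ of $S_-$ and $b$ of $S_+$. By (3) there are a matrix $G$, and a matrix $\Gamma(z)$ with entries in $V_{M,r}$, such that $a^\top Gb$ and $a^\top\Gamma b$ are both within $\delta$ of $P$. Integrating against the dual functions gives $|G_{ij}|\le2$ and $\int|\Gamma_{ij}|\le2$. Applying the first approximation at dates 0 and 1 gives

$$\big\|a(dx)^\top\{G\,b(dz,dw)-\Gamma(z)dz\,b(dw)\}\big\|\le2\delta,\tag{10}$$

$$\big\|\{a(dx,dz)^\top G-a(dx)^\top\Gamma(z)dz\}\,b(dw)\big\|\le2\delta.\tag{11}$$

The *signature* of $P$ lists:

- the entries of $G$;
- the coefficients of $\Gamma$ in the orthonormal piecewise Legendre basis;
- the signed total masses $\bar a,\bar b\in[-1,1]^N$ of $a$ and $b$;
- the entries of the two matrices (9) attached to $a$ and $b$.

These are at most $CN^2Mr\ell$ numbers, all in $[-3n,3n]$. Divide this range into intervals of length $h=1/(2mn^2)$, and select one law from each nonempty cell of signatures. The logarithm of the number of cells is at most $CN^2Mr\ell^2$. It remains to prove (4) for two laws $P,P'$ in the same cell.

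*Comparison of norms.* By (9),

$$\|t^\top a\|\le|T't|_1+mNh|t|_\infty\le3\|t^\top a'\|.$$

Any vector measure can be written $g=t(y)\lambda(dy)$ with $\lambda$ positive, and then $\|a^\top g\|=\int\|t(y)^\top a\|\,\lambda(dy)$. Therefore, for every vector measure $g$,

$$\|a^\top g\|\le3\|a'^\top g\|,\qquad\text{and likewise}\qquad\|g^\top b'\|\le3\|g^\top b\|.\tag{12}$$

*Moving the junction.* Let $J_i$ be the signed measure $a^\top Gb'$ placed on $(\mathcal X_i,\mathcal W_i)$. Then

$$\begin{aligned}J_0-J_1={}&a(dx)^\top(G-G')\,b'(dz,dw)\\&+a(dx)^\top\{G'b'(dz,dw)-\Gamma'(z)dz\,b'(dw)\}\\&+a(dx)^\top(\Gamma'-\Gamma)(z)dz\,b'(dw)\\&+\{a(dx)^\top\Gamma(z)dz-a(dx,dz)^\top G\}\,b'(dw).\end{aligned}$$

The second term has norm at most $6\delta$, by (12) and (10) for $P'$. The fourth has norm at most $6\delta$, by (12) and (11) for $P$. Each of the other two has norm at most $N^2\sqrt{Mr}\,h\le1/(2n)$. Since $J_i-J_{i+1}$ is a shift of $J_0-J_1$, we obtain $\|J_0-J_k\|\le13k\delta$.

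The marginal of $J_k$ on $\mathcal X_k$ is $a^\top G\bar b'$. It is within $2N^2h$ of $a^\top G\bar b$, hence within $2\delta$ of $P_-$. The marginal of $J_0$ on $\mathcal W_0$ is $\bar a^\top Gb'$. It is within $3N^2h$ of $\bar a'^\top G'b'$, hence within $3\delta$ of $P'_+$. Restricting all these measures to dates $1,\dots,k$ yields $\|P_k-P'_k\|\le(13k+5)\delta$. $\square$

*Proof of Lemma 3.* Let $A=\{f_k(\cdot|\mathcal X_0)>n^4f_k\}$, so that $(P_-\otimes P_+)(A)\le n^{-4}$. The measures $m_-=\sum|a_i|$ and $m_+=\sum|b_i|$ have mass $N$. By the Hahn decomposition, there are sets $E_\pm$ with $P_\pm(E_\pm^c)\le1/n$ on which $m_\pm\le NnP_\pm$. Since $|a^\top Gb|\le2\,m_-\otimes m_+$,

$$P(A)\le\frac2n+P(A\cap(E_-\times E_+))\le\frac2n+\delta+\frac{2N^2n^2}{n^4}\le5\delta.$$

Moreover $P\{f_k>2f'_k\}\le2\int(f_k-f'_k)_+\le20k\delta$. Adding the two bounds proves the lemma. $\square$

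*Parts (i) and (ii).* Let $\kappa_t$ be the expected divergence of $f(\cdot|\mathcal X_t)$ with respect to the one-step conditional density $\bar Q(\cdot|Z_1,\dots,Z_t)$. Convexity, stationarity and the chain rule give

$$R_n\le\frac{2\tau}{n}\sum_{t=0}^{n-1}\kappa_t\le\frac{2\tau}{n}E\log\frac{f_n(Z_1,\dots,Z_n|\mathcal X_0)}{Q(Z_1,\dots,Z_n)}.\tag{13}$$

Let $\delta$ be the least multiple of $1/n$ allowed by the relevant claim of Lemma 1. Suppose first that $\delta\le1$ and $N^2Mr\le n$, and take $P'\in\mathcal N$ satisfying (4).

Call an interval $I=\{t+1,\dots,t+k\}$ *bad* if $f_k(Z_I|\mathcal X_t)>2n^4f'_k(Z_I)$. Partition $\{1,\dots,n\}$ into at most $1+\log_2n$ dyadic intervals. Halve bad intervals repeatedly, until each interval is good or a singleton. By Lemma 3, the expected number of bad dyadic intervals of any given length is at most $25n\delta$. The final partition therefore has expected size at most $Cn\delta\ell$.

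For each sample path, bound $Q$ below by the term of (5) indexed by $P'$ and this partition. A good interval contributes at most $\log(8n^5)$ to the logarithm in (13). A singleton $\{t\}$ contributes at most $\log(4n^2)+f(Z_t|\mathcal X_{t-1})/n$. With Lemma 2, the expectation in (13) is at most

$$C\ell^2(N^2Mr+n\delta)+L.$$

Since $L\ge1$, this proves both bounds.

If $\delta>1$ or $N^2Mr>n$, use any member of $\mathcal N(1,1,1,1)$ and the partition into singletons. This gives $R_n\le C\tau(\ell+L/n)$, which suffices in these cases.

*Part (iii).* Let $\Delta=\sup_y|\hat F(y)-F(y|\mathcal X_n)|$. Pinsker's inequality gives $E\Delta^2\le R_n/2$. By (2), and by (H2) for the second inequality,

$$|\hat\mu_p-\mu_p|\le2U\Delta/p,\qquad c_0\min(|\hat\nu_p-\nu_p|,y_0)\le\Delta.\qquad\square\tag{14}$$

### Proof of Theorem 3.2

**Upper bounds.** Put $\alpha=1/q-1/2$, so that $1/\gamma=1+2/\alpha+1/s$ when $q<2$. In that case $\rho_N\le(L/N)^{1/q}$ and $\varepsilon_N^2\le L\rho_N^{2-q}\le CN^{-2\alpha}$. Apply Theorem 3.1 with $N\asymp n^{\gamma/\alpha}$, $M\asymp n^{\gamma/s}$ and $r=\lceil s\rceil$. When $s=\infty$, take $r=1$ and $M$ equal to the number of values. The truncation at $y_0$ costs only a constant, because $Y\in[0,1]$.

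For $q=2$, Jensen's inequality bounds the mutual information between past and future by $\log(1+L)$. Let $d_k$ be the expected divergence between the conditional laws of the next value given the whole past and given the last $k$ values. The $d_k$ decrease, and by the chain rule they sum to that mutual information. So $d_k\le\log(1+L)/(k+1)$.

The add-one mixture of order-$k$ Markov chains on $M$ values has regret at most $k\log M+M^{k+1}\log(n+1)$. Use it in place of $Q$, averaged over $M\le L$, with $k$ the largest integer such that $L^{k+1}\le\sqrt n$. Then (13) and (14) give the bound $C/\ell$.

**Lower bounds for $q\le2$.** We use a long parity check, a familiar source of hard examples (Mossel and Roch, 2006; Sharan et al., 2018). Here the check fails rarely, and each failure reveals one entry of an unknown table.

*Construction.* Let $N=2^k$ and $M$ be powers of two, and let $0<\delta\le N^{-\alpha}$. Put $K=2k+1$ and $\theta=c_1K^{-2/q}$, with $c_1$ a small constant.

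At each date, independently draw a marker $D_t\sim\text{Bernoulli}(\theta)$, a fair bit $A_t$, fair signs $B_t$ and $S_t$, and a uniform variable $V_t$. Date $t$ has *age* $i$ if the latest marker equal to one occurred at date $t-i+1$.

The *word* of a run of ages $1,\dots,K$ consists of its first $k$ bits $A$, the integer $\lfloor MV\rfloor$ at age $k+1$, and its last $k$ bits $A$. A table $g$ assigns a sign to each of the $N^2M$ words. Make two modifications:

- At age $K$, redraw $B$ so that the product $b$ of the $B$'s at ages $1,\dots,K$ equals $-1$ with probability $\delta$, independently of the other draws.
- At age $K+1$, if $b=-1$, set $S$ so that the product $\sigma$ of the $S$'s at ages $1,\dots,K+1$ equals $g(\text{word})$.

Let the first four binary digits of $Z_t$ encode $S_t,D_t,B_t,A_t$, in this order, and let the remaining digits be those of $V_t$. The series is stationary and $f\le4$.

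*Canonical correlations.* Let $P^\circ$ be the law of the future when the past contains no marker. Let $i$ be the age of date 0, and let $1_j$ indicate that the current run reaches age $j$. Given the past, the density of the future with respect to $P^\circ$ is

$$\Lambda=\begin{cases}1+1_K(1-2\delta)b+1_{K+1}\,\delta(1-b)\sigma g,&i<K,\\1+1_{K+1}1_{\{b=-1\}}\sigma g,&i=K,\\1,&i>K.\end{cases}\tag{15}$$

Each nonconstant term has mean zero over the past, as one sees by flipping $B$ (first term, $i<K$) or $S$ (other terms) at age 1. Hence $P_+=P^\circ$, and $\Lambda-1$ is the kernel whose singular values are the $\rho_j$.

Each nonconstant term also vanishes when $D_1=1$, and is odd in $B_1$ or $S_1$. Under $P^\circ$, given $D_1=0$, these two signs are fair and independent of all other variables. Integrating out $Z_1$ shows that $\mathcal X_0$ and $\mathcal W_1$ are independent. So the series is 1-dependent.

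Write $\Lambda-1=\Lambda_1+\Lambda_2$, where $\Lambda_2$ collects the terms containing $\delta(1-b)\sigma g$. The kernel $\Lambda_1$ has rank at most one for each $i\le K$. It therefore has rank at most $K$ and squared $L^2$ norm at most $K\theta$.

When a word is cut after age $i$, the matrix formed by $g$ has rank at most $2^i$ for $i\le k$, and at most $2^{K-i}$ for $i>k$. So $\Lambda_2$ has rank at most $8N$ and squared norm at most $4\delta^2K\theta$.

Singular values satisfy $s_{2j-1}(\Lambda_1+\Lambda_2)\le s_j(\Lambda_1)+s_j(\Lambda_2)$. Together with Hölder's inequality, this gives

$$\sum_j\rho_j^q\le8\{K\theta^{q/2}+(8N)^{1-q/2}(4\delta^2K\theta)^{q/2}\}\le72c_1^{q/2}\le L.$$

*Regularity and choice of parameters.* The variable $V_1$ affects other observations only when date 1 has age $k+1$ in a run that reaches age $K+1$ with $b=-1$. This event does not involve $V_1$ and has probability at most $\theta\delta$. Hence, for dyadic $M'$, $\omega(M',1)\le\theta\delta$ when $M'\ge16$, and $\omega(M',1)=0$ when $M'\ge16M$.

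For $q<2$, take $\delta=n^{-\gamma}$. Let $N$ and $M$ be the largest powers of two not exceeding $\delta^{-1/\alpha}$ and $\delta^{-1/s}$. For $q=2$, take $M=1$, a small constant $\delta$, and the least $N$ with $N^2\ge n$. In both cases $N^2M\ge n\delta/8$, $K\asymp\ell$, and the law belongs to $\mathcal C(q,s)$ for large $n$. When $s=\infty$ the series is 16-valued.

Every conditional law has a constant density, between 1 and 4, on an interval that carries mass at least $1/2-O(\theta+\delta)$ and has mass $O(\theta+\delta)$ above it. Since $p<1/2$, (H2) holds once $\theta$ and $\delta$ are small.

*The risk.* Draw the entries of $g$ as independent fair signs. With probability at least $\theta\delta/2$, date $n$ has age $K$ and $b=-1$. Given this event, the current word is uniform and independent of the words consulted at dates $1,\dots,n$. The expected number of those consultations is at most $n\theta\delta$. So the current word is new with probability at least $1-8\theta\ge1/2$.

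For a new word, the value imposed on $S_{n+1}$ is a fair sign given the data. According to this sign, the conditional law of $Z_{n+1}$ puts mass $1-\theta$ on $[0,1/4)$ or on $[1/2,3/4)$. For $\theta\le p/8$, the two values of $\mu_p$ differ by at least $1/8$, and so do those of $\nu_p$. The Bayes risk is therefore at least $c\theta\delta$. This proves the lower bounds in (i) and (ii).

**Lower bound for $q>2$.** The classes increase with $q$, so assume $q\le4$. Take $K$ with $2^K\ge10n$, and a table $g$ of independent fair signs indexed by $\{0,1\}^K$. Let $A_t$ be fair bits and $B_t$ fair signs, all independent. Given these, draw independent signs $S_t$ with mean $uB_{t-K}g_t$, where $g_t=g(A_{t-K},\dots,A_{t-1})$ and $0<u\le1/2$. Encode $(S_t,B_t,A_t)$ as an 8-valued series with $S_t$ as first digit. Then $1/2\le f\le3/2$, so (H2) holds.

The signs $B_{1-K},\dots,B_0$ are independent of the rest of the past. Hence $S_1,\dots,S_K$ are, under $P_+$, independent fair signs that are independent of the $A$'s. The density of $P$ with respect to $P_-\otimes P_+$ is

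$$\prod_{t=1}^K(1+uS_tB_{t-K}g_t)=\sum_{I\subset\{1,\dots,K\}}u^{|I|}\Big(\prod_{t\in I}B_{t-K}\Big)\Big(\prod_{t\in I}S_t\Big)g_I,\qquad g_I=\prod_{t\in I}g_t.$$

The operators indexed by different $I$ have orthogonal ranges, and so do their adjoints. Each kernel $g_I$ has Hilbert–Schmidt norm one. Writing $\|\cdot\|_q$ for Schatten norms, we get

$$\sum_j\rho_j^q=\sum_{I\ne\emptyset}u^{q|I|}\|g_I\|_q^q\le\sum_{I\ne\emptyset}u^{q|I|}\|g_I\|_4^{q-2}.$$

Let $d=\max_{t\in I}\min(t-1,K+1-t)\le K/2$, attained at $t^*$. For independent past bit strings $x,x'$ and future bit strings $w,w'$,

$$E_g\|g_I\|_4^4=E\,g_I(x,w)g_I(x,w')g_I(x',w)g_I(x',w').$$

The average over $g$ vanishes unless the word of $(x,w)$ at $t^*$ occurs again in this product. It equals each of the three other words at $t^*$ with probability at most $2^{-d}$. It equals a given word at another date with probability $2^{-K}$, because each of the $K$ equalities, taken in time order, involves a new fair bit. Thus $E_g\|g_I\|_4^4\le3\cdot2^{-d}+4K2^{-K}\le8\cdot2^{-d}$.

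The sets $I$ with a given value of $d$ lie in a fixed set of at most $2d+2$ dates. By Jensen's inequality,

$$E_g\sum_j\rho_j^q\le\sum_{d\ge0}\{(1+u^q)^{2d+2}-1\}(8\cdot2^{-d})^{(q-2)/4}.$$

The right side does not depend on $K$ and tends to zero with $u$. Fix $u=u(q)$ so that the series belongs to $\mathcal C(q,\infty)$ with probability at least $0.9$ over $g$.

With probability at least $0.9$, the word defining $g_{n+1}$ was not used at dates $1,\dots,n$. The conditional mean of $S_{n+1}$ is then $u$ or $-u$ with equal probability given the data. The two values of $\mu_p$ differ by at least some $2c_2(u,p)>0$, and so do those of $\nu_p$. So, with probability at least $0.45-0.1$, the law is in the class and the estimator errs by at least $c_2$. $\square$

### Proof of Proposition 5.1

Take $n$ large. Let $\Phi_v$ be the law of the future given $v_1=v$, where $v_1$ is a function of the past.

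*Analyticity.* Fix $\alpha_0\le v\le n^3$ and a complex $v'$ with $|v'-v|\le v/\ell$. Along a fixed path of returns, replacing $v$ by $v'$ multiplies $v_t$ by $1+\zeta_t$, where

$$|\zeta_t|\le\ell^{-1}\min(1,\alpha_2^{t-1}n^3/\alpha_0).$$

The squares of these bounds have a bounded sum. The one-step likelihood ratio $(1+\zeta_t)^{-1/2}\exp\{\eta_t^2\zeta_t/(2+2\zeta_t)\}$ has conditional mean one, and conditional second absolute moment at most $1+C|\zeta_t|^2$. The products of these ratios form a martingale that is bounded in $L^2(\Phi_v)$ and holomorphic in $v'$. Its limit extends $v'\mapsto\Phi_{v'}$ holomorphically to the disc, with bounded total variation.

*Rank.* Cover $[\alpha_0,n]$ by $O(\ell^2)$ such discs with halved radii. On each, a Taylor polynomial of degree $O(\ell)$ approximates $\Phi_v$ within $1/n$. Since $P(v_1>n)=O(1/n)$, we get $\beta_N=O(1/n)$ for some $N=O(\ell^3)$.

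*Regularity.* Put $\xi(z)=\sinh\tan(\pi(z-\frac12))$, and let $\varphi_v$ be the $N(0,v)$ density. Given $v_1=v\le n$, the pair $(Z_1,\mathcal W_1)$ has the measure-valued density

$$z\mapsto\varphi_v(\xi(z))\,\xi'(z)\,\Phi_{\alpha_0+\alpha_1\xi(z)^2+\alpha_2v}.$$

If $|\xi(z_0)|\le n$ and $z$ is complex with $|z-z_0|\le\ell^{-4}$, then $|\xi(z)-\xi(z_0)|\le C\ell^{-2}(1+|\xi(z_0)|)$. The index of $\Phi$ therefore changes by a relative amount $O(\ell^{-2})$, and $\operatorname{Re}\xi(z)^2\ge-1$. So the displayed map is holomorphic on this disc, with norm at most $n^2$.

Take $M=\lceil2\ell^4\rceil$. Use Taylor polynomials of degree $O(\ell)$ on the cells meeting $\{|\xi|\le n\}$, and zero on the other cells and on $\{v_1>n\}$. This gives $\omega(M,r)=O(1/n)$ for some $r=O(\ell)$.

*Conclusion.* We have $f(Z_1|\mathcal X_0)\le C(1+\xi_1^2)$, which is integrable. Theorem 3.1(ii) yields $R_n=O(\ell^{13}/n)$. Finally, apply (14) with $U=\ell$ on the event $\{v_{n+1}\le v^*\}$, whose probability is close to one for a large fixed $v^*$. On this event (H2) holds with fixed constants, and clipping leaves the CVaR unchanged and changes the CES by $O(e^{-\ell^2/(2v^*)})$. $\square$
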